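\documentclass[a4paper]{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf{e}}

\title{Where the kinks are:\\
Optimal claim reporting in ordered bonus-malus systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We consider a policyholder who may withhold claims in a continuous-time bonus-malus system and who maximizes the expected utility of terminal wealth. For two classes and Lipschitz utility, Enzi and Thonhauser described the value function as a viscosity solution to a Hamilton-Jacobi-Bellman system. We sharpen this result and extend it to any finite number of classes, with continuous premium functions and a continuous claim size distribution. For every continuous utility satisfying a growth condition, the terminal and transition conditions alone single out the value function among continuous viscosity solutions of the same growth. If the contract is ordered, so that a better record is never penalized, and the utility has a positive continuous derivative of the same growth, then in each class the value function is a classical solution outside finitely many explicit planes. We compute the jump of its time derivative across these planes. For ordered contracts with exponential claims, we find the value function and the optimal barrier explicitly when the utility is linear, or exponential with risk aversion below the reciprocal of the mean claim size.

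\section{Introduction}
Under a bonus-malus contract, the premium depends on the claims which the insurer has been told about. A sufficiently long period without a report earns a move to a cheaper class, and a report sends the policyholder to a more expensive one. We refer to \cite{Lemaire} for a survey. A report therefore has a price, and it can be rational to pay for a small loss oneself.

The usual way to describe this behavior is a barrier: a loss is reported exactly when it exceeds a critical size. Critical sizes which depend on the class and on the time of the loss go back to \cite{Lanzenauer} and \cite{DePril}. \cite{Dellaert} prove the optimality of such rules in a Markov decision model, and \cite{ZacksLevikson} include deductibles. In discrete time, \cite{Liang} obtain a unique optimal barrier for an arbitrary number of classes. In continuous time, \cite{Cao} find barriers in closed or semi-closed form for two classes, exponential utility and a random horizon. In their model, an upgrade is triggered by an unreported loss, and there is no waiting period.

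The work closest to ours is \cite{ET}. There, the horizon is finite, there are two classes, and the upgrade takes place after a fixed time without reports. For a Lipschitz continuous utility and claims with a finite second moment, their Theorem~4.1 states that the value function is a viscosity solution to a system of Hamilton-Jacobi-Bellman (HJB) equations. Their Theorem~4.2 compares Lipschitz continuous sub- and supersolutions which are ordered on the entire boundary of the state space. This boundary includes faces on which the system prescribes no values. Differentiability of the value function and existence of an optimal strategy are not established, and the barrier is approximated numerically.

In this paper, we allow any finite number of classes and strengthen the characterization in three ways. First, we prove comparison from the terminal and transition conditions only. Lipschitz continuity is replaced by continuity and a growth bound, and for Lipschitz utilities a first moment of the claims suffices. Second, and this is the main result, we determine exactly where the value function is a classical solution. Here we assume that the contract is ordered in the sense of Section~\ref{sec:model} and that the utility has a positive continuous derivative satisfying the growth bound. In the two-class model, the value function is then continuously differentiable in the good class. In the bad class it is so except on one plane, consisting of the states from which the upgrade would be reached exactly at maturity. On this plane it has a kink, whose size we compute. Third, for ordered contracts, exponential claims and linear or exponential utility (with risk aversion below the reciprocal mean claim size), we solve the problem explicitly. This covers the numerical example of \cite{ET}, up to a truncation of the utility whose effect on the value we bound.

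Our starting point is an integral equation along the deterministic flow, together with a verification argument. This step is standard for piecewise deterministic and semi-Markov processes, see \cite{Davis} and \cite{BandiniConfortola}. It yields a derivative in the direction of the flow only, and the main work concerns the two remaining directions.

Section~\ref{sec:model} introduces the model. In Section~\ref{sec:regularity}, we construct an optimal barrier and differentiate the value function. Section~\ref{sec:HJB} contains the results on the HJB system, and Section~\ref{sec:example} the explicit solution.

\section{Model setup}
\label{sec:model}
Claims occur at the jump times $\{T_j\}_{j\in\mathbb N}$ of a Poisson process $N$ with intensity $\lambda>0$. Their sizes $\{Y_j\}_{j\in\mathbb N}$ are independent of $N$ and are independent copies of a random variable $Y$, whose distribution function $F$ is continuous with $F(0)=0$.

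The contract ends at time $T>0$ and has classes $C_1,\dots,C_K$, where $K\ge2$. Let $s$ be the time since the last report or change of class. In $C_i$, the premium rate is $\pi_i(s)$ and the deductible is $m_i\in[0,\infty)$. A report moves the policyholder from $C_i$ to $C_{\rho(i)}$, where $\rho$ is a given map of $\{1,\dots,K\}$ into itself. For $i\geq2$, the policyholder is upgraded to $C_{i-1}$ when $s$ reaches $\mathcal S_i\in(0,\infty)$. We put $\mathcal S_1=\infty$ and assume that $\pi_i$ is bounded and continuous on $[0,\mathcal S_i]\cap\R$. Income is earned at a constant rate $c$.

It is convenient to merge class and clock into one variable. Define thresholds by $a_K=0$ and $a_{i-1}=a_i+\mathcal S_i$, so that $a_0=\infty$. We call $a=a_i+s$ the \emph{position} of a policyholder in $C_i$, and set
\[
 p(a)=\pi_i(a-a_i),\qquad m(a)=m_i,\qquad R(a)=a_{\rho(i)}\qquad\text{for }a\in[a_i,a_{i-1}).
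\]
The position grows at unit speed, also during an upgrade, and jumps to $R(a)$ at a report. The state space and its part belonging to $C_i$ are
\[
 D=[0,T]\times[0,\infty)\times\R,\qquad D_i=\{(t,a,x)\in D\mid a_i\le a\le a_{i-1}\},
\]
where $t$ is time and $x$ is wealth. For $\xi=(t,a,x)\in D$ we always write $\tau=T-t$. With $P(a)=\int_0^a(c-p(u))\diff u$, the state moves between claims along the flow
\[
 \xi_r=(t+r,a+r,x_r),\qquad x_r=x+P(a+r)-P(a),\qquad 0\le r\le\tau .
\]
A claim of size $y$ takes $\xi$ to
\[
 \xi^y=(t,a,x-y)\quad\text{if it is withheld},\qquad
 \hat\xi^y=(t,R(a),x-y\wedge m(a))\quad\text{if it is reported}.
\]
We also put $\hat\xi=(t,R(a),x-m(a))$. In $\xi_r^y$ and $\hat\xi_r$, the flow is applied first.

A \emph{barrier strategy} is a $[0,\infty]$-valued process $b$ which is predictable for the filtration of the claims. It reports the $j$-th claim if and only if $Y_j>b_{T_j}$. More generally, a \emph{reporting rule} is a predictable $\{0,1\}$-valued field $\vartheta_r(y)$, which reports if $\vartheta_{T_j}(Y_j)=1$. Let $\Xi_r=(r,A_r,X_r)$, $t\le r\le T$, be the controlled state process started in $\xi$. For a utility function $h$, we define
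\[
 J(\xi,b)=\E_\xi[h(X_T)],\qquad V(\xi)=\sup_b J(\xi,b),
\]
where the supremum runs over all barrier strategies.

Throughout the paper, $h$ is continuous, and there is a weight $w(x)=(1+|x|)^\nu e^{\gamma|x|}$ with $\nu,\gamma\ge0$ such that
\begin{equation}\label{eq:growth}
 |h|\le Cw\qquad\text{and}\qquad \E[w(Y)]<\infty .
\end{equation}
The letter $C$ denotes a finite constant which may change from line to line. Let $\bar c=\sup|c-p|$. Since $w(x+y)\le w(x)w(y)$, every reporting rule satisfies
\begin{equation}\label{eq:domination}
 \sup_{t\le r\le T}w(X_r)\le w(x)W,\qquad W=w(\bar cT)\prod_{j\le N_T}w(Y_j),\qquad \E[(1+N_T)W]<\infty .
\end{equation}

Two further assumptions are used only where stated. The contract is \emph{ordered} if $p$ and $m$ are nonincreasing and $\rho$ is nondecreasing with $\rho(i)\ge i$. In this case $R$ is nondecreasing and $R(a)\le a$. The utility is \emph{regular} if $h\in C^1(\R)$ and $0<h'\le Cw$.

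Let $\mathcal M$ be the space of Borel functions $f$ on $D$ with $\|f\|=\sup|f(\xi)|/w(x)<\infty$. Let $\mathcal C$ consist of those $f\in\mathcal M$ whose restriction to $\{a_i\le a<a_{i-1}\}$ extends, for every $i$, to a continuous function $f_i$ on $D_i$. For $f\in\mathcal M$ and $b\in[0,\infty]$, we set
\[
 Q^bf(\xi)=\int_0^bf(\xi^y)\diff F(y)+\int_b^\infty f(\hat\xi^y)\diff F(y),\qquad Qf=\sup_{b\geq 0}Q^bf .
\]
As $Q^bf$ is continuous in $b$, the function $Qf$ is Borel. The operator $Q$ is monotone and satisfies $Qf-Qg\le Q(f-g)$. The generator for a constant barrier is
\[
 \mathcal A^bf=\mathcal Lf+\lambda(Q^bf-f),\qquad \mathcal L=\partial_t+\partial_a+(c-p(a))\partial_x .
\]

\begin{remark}\label{rem:ET}
The model of \cite{ET} is the case $K=2$, $\rho\equiv2$, with $h$ Lipschitz continuous, so that $w(x)=1+|x|$ can be used. Continuity of the premium functions is implicit there. They consider the states with $s\le t$, which form a set that is invariant under the flow and the jumps. Their barriers are finite. This does not change $V$, because $J(\xi,b\wedge n)\to J(\xi,b)$ by \eqref{eq:domination}. Since they assume $\pi_2>\pi_1$, their contract is ordered as soon as $\pi_1,\pi_2$ are nonincreasing and $m_1\le m_2$.
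\end{remark}

\section{Regularity of the value function}
\label{sec:regularity}
For $f\in\mathcal M$, let
\[
 \mathcal If(\xi)=\int_0^\tau\lambda e^{-\lambda r}f(\xi_r)\diff r,
\]
and put $\Lambda=\lambda w(\bar cT)\E[w(Y)]$. The following version of Gronwall's inequality is used repeatedly.

\begin{lemma}\label{lem:gronwall}
If $d\in\mathcal M$ and $d\le Mw+\mathcal IQd$ for a constant $M\ge0$, then $d\le Me^{\Lambda\tau}w$.
\end{lemma}

\begin{proof}
For a continuous function $g\ge0$, submultiplicativity of $w$ shows that
\begin{equation}\label{eq:step}
 d\le g(\tau)w\quad\text{on }D\qquad\Longrightarrow\qquad \mathcal IQd\le\Lambda w\int_0^\tau g(r)\diff r\quad\text{on }D.
\end{equation}
Starting from $d\le\|d\|w$, induction gives
$d\le\big(M\sum_{k<n}(\Lambda\tau)^k/k!+\|d\|(\Lambda\tau)^n/n!\big)w$. Now let $n\to\infty$.
\end{proof}

The next lemma is the standard step mentioned in the introduction. We include the proof because $h$ is unbounded and the data jump at the thresholds.

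\begin{lemma}\label{lem:flow}
The value function is continuous on $D$, belongs to $\mathcal M$, and satisfies
\begin{equation}\label{eq:flow}
 V(\xi)=e^{-\lambda\sigma}V(\xi_\sigma)+\int_0^\sigma\lambda e^{-\lambda r}QV(\xi_r)\diff r,\qquad 0\le\sigma\le\tau .
\end{equation}
Moreover, $QV\in\mathcal C$, and whenever $a+r$ is not a threshold,
\begin{equation}\label{eq:ode}
 \frac{\diff}{\diff r}V(\xi_r)=-\lambda(QV-V)(\xi_r).
\end{equation}
There is a Borel function $\beta:D\to[0,\infty]$ with $Q^{\beta(\xi)}V(\xi)=QV(\xi)$ for all $\xi$, and for every such function the strategy $b_r=\beta(\Xi_{r-})$ is optimal.
\end{lemma}

\begin{proof}
Let $f\in\mathcal C$. By dominated convergence and continuity of $F$, the map $(b,\xi)\mapsto Q^bf(\xi)$ extends continuously from class $C_i$ to $[0,\infty]\times D_i$. Hence $Qf\in\mathcal C$. The smallest maximizer in $b$ exists and is lower semicontinuous in each class, so it is Borel. A flow line meets the thresholds at finitely many times, and therefore $\mathcal IQf$ is continuous on $D$.

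It follows that $\Gamma f(\xi)=e^{-\lambda\tau}h(x_\tau)+\mathcal IQf(\xi)$ maps the Banach space of continuous functions in $\mathcal M$ into itself. By \eqref{eq:step}, $\|\Gamma^nf-\Gamma^ng\|\le\|f-g\|(\Lambda T)^n/n!$, so $\Gamma$ has a unique fixed point $v$. It equals $h$ at $t=T$. Splitting the integral at $\sigma$ gives \eqref{eq:flow} for $v$, and hence \eqref{eq:ode} for $v$.

For any barrier strategy $b$, we thus have pathwise
\[
 h(X_T)-v(\xi)=-\lambda\int_t^T(Qv-v)(\Xi_{r-})\diff r+\sum_{t<T_j\le T}\big(v(\Xi_{T_j})-v(\Xi_{T_j-})\big).
\]
All terms are integrable by \eqref{eq:domination}. The claims form a Poisson random measure with compensator $\lambda\diff r\diff F(y)$, so taking expectations yields
\begin{equation}\label{eq:gap}
 v(\xi)-J(\xi,b)=\lambda\,\E_\xi\left[\int_t^T(Qv-Q^{b_r}v)(\Xi_{r-})\diff r\right]\ge0 .
\end{equation}
A Borel maximizer $\beta$ defines a predictable strategy $b_r=\beta(\Xi_{r-})$ recursively from one claim to the next. For this strategy the right-hand side vanishes. Hence $v=V$, and the strategy is optimal.
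\end{proof}

For ordered contracts, the optimal barrier is the claim size at which the policyholder is indifferent, as in the models of \cite{Dellaert} and \cite{Liang}.

\begin{lemma}\label{lem:barrier}
Let the contract be ordered and let $h$ be nondecreasing.
\begin{enumerate}[(i)]
\item The function $V$ is nondecreasing in $a$ and $x$, and
\begin{equation}\label{eq:max}
 QV(\xi)=\int_0^\infty V(\xi^y)\vee V(\hat\xi)\diff F(y).
\end{equation}
The barrier $b^*(\xi)=\inf\{y\ge m(a)\mid V(\xi^y)\le V(\hat\xi)\}$ is optimal among all reporting rules.
\item If $h$ is strictly increasing, then $V$ is strictly increasing in $x$, and $b^*(\xi)$ is the unique real solution $b$ of
\begin{equation}\label{eq:indifference}
 V(t,a,x-b)=V(t,R(a),x-m(a)).
\end{equation}
It is continuous within each class. Almost surely, every optimal reporting rule decides according to $b^*$ on all claims which exceed the current deductible.
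\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply the same decisions to two initial states with $a\le a'$ and $x\le x'$. Since $R$ is nondecreasing, the positions remain ordered. Since $p$ and $m$ are nonincreasing, the wealths remain ordered too. This proves monotonicity.

For $y\le m(a)$, it follows that $V(\xi^y)\ge V(\hat\xi^y)\ge V(\hat\xi)$. For $y>m(a)$, we have $\hat\xi^y=\hat\xi$. Hence
\[
 V(\xi^y)\vee V(\hat\xi^y)=V(\xi^y)\vee V(\hat\xi)=
 \begin{cases}V(\xi^y),&y<b^*(\xi),\\ V(\hat\xi^y),&y>b^*(\xi).\end{cases}
\]
This gives \eqref{eq:max} and shows that the Borel function $b^*$ is a maximizer. For a reporting rule $\vartheta$, the computation leading to \eqref{eq:gap} now gives
\begin{equation}\label{eq:gap2}
 V(\xi)-\E_\xi[h(X_T)]=\E_\xi\Big[\sum_{j}\big|V(\zeta_j^{Y_j})-V(\hat\zeta_j^{Y_j})\big|\Big]\ge0,\qquad \zeta_j=\Xi_{T_j-},
\end{equation}
where the sum runs over the claims in $(t,T]$ with $\vartheta_{T_j}(Y_j)\ne\ind_{\{Y_j>b^*(\zeta_j)\}}$.

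(ii) Using the decisions which are optimal for $x$ at an initial wealth $x'>x$ shows that $V$ is strictly increasing in $x$. At $y=m(a)$ we have $V(\xi^y)\ge V(\hat\xi)$. As $y\to\infty$,
\[
 V(\xi^y)\le h(x-y+\bar cT)\to\inf h<V(\hat\xi).
\]
So \eqref{eq:indifference} has exactly one solution, namely $b^*(\xi)$. Within a class, it is the root of a jointly continuous and strictly monotone function, and hence continuous. Finally, a summand in \eqref{eq:gap2} is positive if $Y_j$ exceeds the deductible and differs from $b^*(\zeta_j)$. The latter holds almost surely, because $F$ is continuous.
\end{proof}

We turn to the derivatives which are transversal to the flow. Differentiating in $a$ is inconvenient, since $p$, $m$ and $R$ jump. We differentiate in $t$ and $x$ instead, because translations in these two variables commute with the flow and with both kinds of jumps.

If nothing is reported, the position at maturity is $a+\tau$. Accordingly, we define
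\[
 G_j=\{\xi\in D\mid a_j\le a+\tau\le a_{j-1}\},\quad 1\le j\le K,\qquad
 \Sigma_j=\{\xi\in D\mid a+\tau=a_j\},\quad 1\le j<K .
\]
The sets $G_j$ are closed and convex, have nonempty interior and cover $D$, and $G_j\cap G_{j+1}=\Sigma_j$. Each $G_j$ is invariant under the flow and under withheld claims. For a regular utility and $a_j\le a\le a_{j-1}$, let
\[
 k_j(a,x)=\big(c-\pi_j(a-a_j)\big)h'(x)+\lambda\,\E\big[h(x-Y\wedge m_j)-h(x)\big],
\]
and put $k(a,x)=k_j(a,x)$ for $a\in[a_j,a_{j-1})$. We write $\E^*_\xi$ for the expectation under $b^*$, and $\mathcal N$ for the event that no claim is reported in $(t,T]$.

The formulas below are of envelope type, compare \cite{MilgromSegal}. To show that the derivatives exist and are continuous, we apply upper and lower limits in the manner of \cite{BarlesPerthame} to difference quotients.

\begin{thm}\label{thm:derivatives}
Let the contract be ordered and the utility regular. Then $\partial_xV$ exists and is continuous on $D$, and
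\begin{equation}\label{eq:Vx}
 \partial_xV(\xi)=\E^*_\xi[h'(X_T)]>0 .
\end{equation}
For each $j$, the function
\begin{equation}\label{eq:Vt}
 q_j(\xi)=\E^*_\xi\big[k_j(a+\tau,X_T)\ind_{\mathcal N}+k(A_T,X_T)\ind_{\mathcal N^c}\big]
\end{equation}
is continuous on $G_j$. On every segment in $G_j$ which is parallel to the $t$-axis, $\partial_tV=-q_j$, with one-sided derivatives at the endpoints.
\end{thm}

\begin{proof}
Let $\ee$ be either $(0,0,1)$ or $(-1,0,0)$. For $0<\eps\le1$, put
\[
 \delta_\eps(\xi)=\frac{V(\xi+\eps\ee)-V(\xi)}{\eps}
\]
if $\xi+\eps\ee\in D$, and $\delta_\eps(\xi)=0$ otherwise. In the first case, we apply \eqref{eq:flow} to $\xi$ and to $\xi+\eps\ee$, both times with $\sigma=T-t$. Since $(\xi+\eps\ee)_r=\xi_r+\eps\ee$, we obtain
\begin{equation}\label{eq:quotient}
 \delta_\eps(\xi)=e^{-\lambda\tau}\delta_\eps(\xi_\tau)
 +\int_0^\tau\lambda e^{-\lambda r}\,\frac{QV(\xi_r+\eps\ee)-QV(\xi_r)}{\eps}\diff r .
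\end{equation}

\emph{Step 1: the quotient at maturity.}
For $\ee=(0,0,1)$, we have $\delta_\eps(T,a,x)=(h(x+\eps)-h(x))/\eps$, and we put $g_j(T,a,x)=h'(x)$. For $\ee=(-1,0,0)$ and $\eps\le T$, equation \eqref{eq:ode} gives
\[
 \delta_\eps(T,a,x)=\frac{h(x+P(a+\eps)-P(a))-h(x)}{\eps}
 +\frac\lambda\eps\int_0^\eps(QV-V)\big((T-\eps,a,x)_r\big)\diff r,
\]
and we put $g_j(T,a,x)=k_j(a,x)$. In both cases $|\delta_\eps(T,a,x)|\le Cw(x)$, uniformly in $\eps$. We claim that for points $\zeta,\zeta'$ with time coordinate $T$,
\begin{equation}\label{eq:terminal}
 \delta_\eps(\zeta')\to g_j(\zeta)\qquad\text{as }\zeta'\to\zeta,\ \eps\downarrow0\text{ with }\zeta',\,\zeta'+\eps\ee\in G_j .
\end{equation}
In the first case this holds because $h\in C^1$. In the second case, the constraint says that $[a',a'+\eps]\subset[a_j,a_{j-1}]$, where $a'$ is the position of $\zeta'$. So only the data of $C_j$ enter. The claim follows because $\pi_j$ and $(QV)_j$ are continuous and, by \eqref{eq:max}, $(QV)_j(T,a,x)=\E[h(x-Y\wedge m_j)]$.

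\emph{Step 2: a uniform bound.}
The translation by $\eps\ee$ commutes with $\xi\mapsto\xi^y$ and $\xi\mapsto\hat\xi^y$. Hence the fraction in \eqref{eq:quotient} is at most $Q|\delta_\eps|(\xi_r)$ in absolute value, and $|\delta_\eps|\le Cw+\mathcal IQ|\delta_\eps|$ on $D$. For fixed $\eps$ we have $\delta_\eps\in\mathcal M$. Lemma~\ref{lem:gronwall} therefore yields
\begin{equation}\label{eq:apriori}
 |\delta_\eps|\le Cw\quad\text{on }D,\qquad\text{with $C$ independent of }\eps .
\end{equation}

\emph{Step 3: upper and lower limits.}
For $\xi\in G_j$, let $\overline u_j(\xi)$ and $\underline u_j(\xi)$ be the upper and lower limit of $\delta_\eps(\zeta)$ as $\zeta\to\xi$ and $\eps\downarrow0$, subject to $\zeta,\zeta+\eps\ee\in G_j$. Such approximations exist, since $G_j$ is the closure of its interior. The function $\overline u_j$ is upper semicontinuous, $\underline u_j$ is lower semicontinuous, and both are bounded by $Cw$.

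Fix $\xi\in G_j$. Call $r\in(0,\tau)$ \emph{good} if $a+r$ is not a threshold and $\hat\xi_r$ lies on none of the planes $\Sigma_l$. The point $\hat\xi_r$ lies on $\Sigma_l$ only if $R(a+r)+\tau-r=a_l$, and $R$ takes finitely many values. So all but finitely many $r$ are good. For good $r$, exactly one set $G_{l(r)}$ contains $\hat\xi_r$, and it contains a neighborhood of this point in $D$. For a family $u=(u_1,\dots,u_K)$ of Borel functions on the sets $G_l$, bounded by $Cw$, we can thus define the linear operator
\[
 (\mathcal Ku)_j(\xi)=\int_0^\tau\lambda e^{-\lambda r}\bigg(\int_0^{b^*(\xi_r)}u_j(\xi_r^y)\diff F(y)
 +\big(1-F(b^*(\xi_r))\big)u_{l(r)}(\hat\xi_r)\bigg)\diff r .
\]

Now let $(\zeta,\eps)$ run through a sequence as in the definition of $\overline u_j(\xi)$, and use \eqref{eq:quotient} at $\zeta$. By \eqref{eq:max}, the fraction there equals $\int_0^\infty\Delta(r,y)\diff F(y)$, where
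\[
 \Delta(r,y)=\frac{V(\zeta_r^y+\eps\ee)\vee V(\hat\zeta_r+\eps\ee)-V(\zeta_r^y)\vee V(\hat\zeta_r)}{\eps}.
\]
This number lies between $\delta_\eps(\zeta_r^y)$ and $\delta_\eps(\hat\zeta_r)$. By \eqref{eq:apriori}, we have $|\Delta(r,y)|\le Cw(y)$ along the sequence, and this bound is integrable.

Let $r$ be good. Eventually $\zeta_r$ is defined and lies in the same class as $\xi_r$, so that $\zeta_r^y\to\xi_r^y$ and $\hat\zeta_r\to\hat\xi_r$. We use Lemma~\ref{lem:barrier}(ii) and the continuity of $V$.
\begin{enumerate}
\item If $y<b^*(\xi_r)$, then $V(\xi_r^y)>V(\hat\xi_r)$. Hence eventually $\Delta(r,y)=\delta_\eps(\zeta_r^y)$. Both $\zeta_r^y$ and $\zeta_r^y+\eps\ee$ lie in $G_j$, so all limit points of $\Delta(r,y)$ lie in $[\underline u_j(\xi_r^y),\overline u_j(\xi_r^y)]$.
\item If $y>b^*(\xi_r)$, then $V(\xi_r^y)<V(\hat\xi_r)$. Hence eventually $\Delta(r,y)=\delta_\eps(\hat\zeta_r)$, and all limit points lie in $[\underline u_{l(r)}(\hat\xi_r),\overline u_{l(r)}(\hat\xi_r)]$.
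\end{enumerate}
The remaining value $y=b^*(\xi_r)$ has $F$-measure zero. Fatou's lemma and \eqref{eq:terminal} give
\begin{equation}\label{eq:relaxed}
 \overline u_j(\xi)\le e^{-\lambda\tau}g_j(\xi_\tau)+(\mathcal K\overline u)_j(\xi),\qquad
 \underline u_j(\xi)\ge e^{-\lambda\tau}g_j(\xi_\tau)+(\mathcal K\underline u)_j(\xi).
\end{equation}

\emph{Step 4: the limits coincide.}
Let $d(\xi)$ be the maximum of $\overline u_j(\xi)-\underline u_j(\xi)$ over all $j$ with $\xi\in G_j$. Then $d\in\mathcal M$ and $d\ge0$. As $b^*\ge m$, we have $\hat\xi_r^y=\hat\xi_r$ for $y>b^*(\xi_r)$. Subtracting the inequalities \eqref{eq:relaxed} therefore gives
\[
 d(\xi)\le\int_0^\tau\lambda e^{-\lambda r}Q^{b^*(\xi_r)}d(\xi_r)\diff r\le\mathcal IQd(\xi).
\]
By Lemma~\ref{lem:gronwall}, $d=0$. So $u_j=\overline u_j=\underline u_j$ is continuous on $G_j$. The choices $\zeta=\xi$ and $\zeta=\xi-\eps\ee$ show that $u_j$ is the derivative of $V$ in direction $\ee$ on every segment in $G_j$ parallel to $\ee$. In particular, $\partial_xV$ exists everywhere. It is continuous on each of the finitely many closed sets $G_j$, and hence on $D$.

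\emph{Step 5: the representation.}
We now have equality in \eqref{eq:relaxed}. Let $\sigma_n$ be the $n$-th claim time after $t$. The equality is the case $n=1$ of
\[
 u_j(\xi)=\E^*_\xi\big[g(\Xi_T)\ind_{\{\sigma_n>T\}}\big]+\E^*_\xi\big[u(\Xi_{\sigma_n})\ind_{\{\sigma_n\le T\}}\big].
\]
Here $g$ and $u$ carry the index $j$ as long as no claim has been reported. Afterwards they carry the index of the set $G_l$ containing the state, which is almost surely unique. The formula for general $n$ follows by induction, using the Markov property at claim times. By \eqref{eq:domination}, the second term vanishes as $n\to\infty$ and the first one converges to $\E^*_\xi[g(\Xi_T)]$. The two choices of $\ee$ give \eqref{eq:Vx} and \eqref{eq:Vt}.
\end{proof}

\section{Characterization as a piecewise classical solution}
\label{sec:HJB}
Let $D_i^\circ$ be the interior of $D_i$ in $\R^3$. For $v\in\mathcal C$, the HJB system reads
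\begin{align}
 \sup_{b\ge0}\mathcal A^bv&=0&&\text{in }D_i^\circ,\quad 1\le i\le K,\label{eq:HJB}\\
 v(T,a,x)&=h(x),\label{eq:HJBterminal}\\
 v_i(t,a_{i-1},x)&=v_{i-1}(t,a_{i-1},x),&&2\le i\le K.\label{eq:HJBtransition}
\end{align}
We call $v\in\mathcal C$ a viscosity subsolution to \eqref{eq:HJB} if $\mathcal L\varphi(\xi)+\lambda(Qv-v)(\xi)\ge0$ whenever $\xi\in D_i^\circ$, the function $\varphi$ is $C^1$ near $\xi$, and $v-\varphi$ has a local maximum at $\xi$. Supersolutions are defined with local minima and the opposite inequality. The integral terms are evaluated at $v$ itself, as in the comparison proof of \cite{ET}.

We call the threshold $a_j$, $1\le j<K$, \emph{active} if
\begin{equation}\label{eq:active}
 \pi_{j+1}(\mathcal S_{j+1})+\lambda\E[Y\wedge m_{j+1}]>\pi_j(0)+\lambda\E[Y\wedge m_j].
\end{equation}
This means that the upgrade lowers the sum of the premium rate and the expected rate of retained losses. Let $\Sigma$ be the union of the planes $\Sigma_j$ over all active thresholds.

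\begin{thm}\label{thm:main}
The value function is a viscosity solution to \eqref{eq:HJB} and satisfies \eqref{eq:HJBterminal} and \eqref{eq:HJBtransition}. If the contract is ordered and the utility is regular, then the following holds in addition.
\begin{enumerate}[(i)]
\item For every $i$, the function $V$ is continuously differentiable on $D_i^\circ\setminus\Sigma$ and solves \eqref{eq:HJB} there in the classical sense. Its gradient extends continuously to the closure of each component of this set.
\item At every $\xi\in\Sigma_j$ with $0<t<T$, the one-sided time derivatives exist, and
\begin{equation}\label{eq:jump}
 \partial_t^+V(\xi)-\partial_t^-V(\xi)=\E^*_\xi\big[H_j(X_T)\ind_{\mathcal N}\big]\ge e^{-\lambda\tau}H_j(x_\tau),
\end{equation}
where
\[
 H_j(x)=\big(\pi_{j+1}(\mathcal S_{j+1})-\pi_j(0)\big)h'(x)+\lambda\E\big[h(x-Y\wedge m_j)-h(x-Y\wedge m_{j+1})\big].
\]
\item The set of points in $D_i^\circ$ at which $V$ is not differentiable is exactly $D_i^\circ\cap\Sigma$.
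\end{enumerate}
\end{thm}

\begin{proof}
Condition \eqref{eq:HJBterminal} holds by definition, and \eqref{eq:HJBtransition} holds because $V$ is continuous. Suppose that $V-\varphi$ has a local extremum at $\xi\in D_i^\circ$. By \eqref{eq:ode}, the difference is differentiable along the flow line through $\xi$, so its derivative there is zero. This means $\mathcal L\varphi(\xi)+\lambda(QV-V)(\xi)=0$. Thus $V$ is both a subsolution and a supersolution.

Now let the contract be ordered and the utility regular. Then both summands of $H_j=k_j(a_j,\cdot)-k_{j+1}(a_j,\cdot)$ are nonnegative. The first one is positive if $\pi_{j+1}(\mathcal S_{j+1})>\pi_j(0)$ and zero otherwise. The second one is positive if $\E[Y\wedge m_{j+1}]>\E[Y\wedge m_j]$ and zero otherwise. Hence $H_j>0$ everywhere if $a_j$ is active, and $H_j\equiv0$ if it is not.

Let $\xi\in\Sigma_j$. The expressions \eqref{eq:Vt} for $q_j(\xi)$ and $q_{j+1}(\xi)$ involve the same controlled process, so
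\begin{equation}\label{eq:qjump}
 q_j(\xi)-q_{j+1}(\xi)=\E^*_\xi\big[H_j(X_T)\ind_{\mathcal N}\big].
\end{equation}
Decreasing $t$ leads from $\xi$ into $G_j$, and increasing $t$ leads into $G_{j+1}$. By Theorem~\ref{thm:derivatives}, $\partial_t^-V(\xi)=-q_j(\xi)$ and $\partial_t^+V(\xi)=-q_{j+1}(\xi)$ if $0<t<T$. This is the identity in \eqref{eq:jump}. The lower bound is the contribution of the event that no claim occurs. This proves (ii).

If $a_j$ is not active, then $q_j=q_{j+1}$ on $\Sigma_j$ by \eqref{eq:qjump}. Hence $\partial_tV$ exists and is continuous on $D\setminus\Sigma$. On $D_i^\circ$, we use the $C^1$ coordinates $(t,a,z)$ with $z=x-P(a)$, in which the flow has the constant direction $(1,1,0)$. By Theorem~\ref{thm:derivatives} and \eqref{eq:ode}, outside $\Sigma$ the function $V$ has continuous derivatives in the three independent directions $(1,0,0)$, $(0,0,1)$ and $(1,1,0)$. It is therefore $C^1$, and \eqref{eq:ode} becomes
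\[
 \partial_aV=-\partial_tV-(c-p(a))\partial_xV-\lambda(QV-V),
\]
which is \eqref{eq:HJB}. Each term on the right extends continuously to the closure of each component. This proves (i). Statement (iii) follows from (i) and (ii), since $H_j>0$ for active thresholds.
\end{proof}

For two classes, we return to the variables $(i,t,s,x)$.

\begin{corollary}\label{cor:two}
In the model of \cite{ET}, let $\pi_1,\pi_2$ be continuous and nonincreasing with $\pi_2(\mathcal S_2)>\pi_1(0)$, let $m_1\le m_2$, and let $h$ be regular. Then $V(1,\cdot)$ is $C^1$ up to the boundary. The function $V(2,\cdot)$ is $C^1$ up to the boundary on either side of the plane $s+T-t=\mathcal S_2$. It is not differentiable at any interior point of its domain which lies on this plane.
\end{corollary}

\begin{proof}
The only threshold between classes, $a_1=\mathcal S_2$, is active, and $\Sigma_1$ does not meet $D_1^\circ$. Now apply Theorem~\ref{thm:main}.
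\end{proof}

\begin{corollary}
Let the contract be ordered and the utility regular. Then $b^*$ is continuously differentiable near every $\xi\in D_i^\circ$ with $\xi\notin\Sigma$ and $\hat\xi\notin\Sigma$.
\end{corollary}

\begin{proof}
Membership in $\Sigma$ does not depend on wealth. So the left-hand side of \eqref{eq:indifference} is locally $C^1$ in $(t,a,x,b)$. The right-hand side equals $V(t,a_{\rho(i)},x-m_i)$, which is locally $C^1$ in $(t,x)$. Since $\partial_xV>0$, the implicit function theorem applies.
\end{proof}

Corollary~\ref{cor:two} shows that one cannot restrict attention to functions which are $C^1$ in each class. We therefore prove uniqueness among viscosity solutions. No ordering of the contract and no regularity of the utility are needed here. The proof adapts the known link between viscosity inequalities and monotonicity along trajectories, see \cite{Bardi}, and avoids a doubling of variables.

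\begin{thm}\label{thm:comparison}
Let $u,v\in\mathcal C$ be a viscosity subsolution and a viscosity supersolution to \eqref{eq:HJB}. Suppose that $u\le v$ at $t=T$ and that
\begin{equation}\label{eq:interface}
 (u_i-v_i)(t,a_{i-1},x)\le(u_{i-1}-v_{i-1})^+(t,a_{i-1},x),\qquad 2\le i\le K .
\end{equation}
Then $u\le v$ on $D$. In particular, $V$ is the only viscosity solution to \eqref{eq:HJB}--\eqref{eq:HJBtransition} in $\mathcal C$. Both statements remain true if each $D_i$ is replaced by $D_i\cap\{a-a_i\le t\}$.
\end{thm}

\begin{proof}
We first work in a single set $D_i^\circ$, with the $C^1$ coordinates $(t,\eta)$, where $\eta=(a-t,x-P(a))$. Flow lines are the lines on which $\eta$ is constant, and $\mathcal L=\partial_t$. The functions $\tilde u=e^{-\lambda t}u$ and $f=\lambda e^{-\lambda t}Qu$ are continuous on $D_i^\circ$. The subsolution property says that $\partial_t\varphi+f\ge0$ at local maxima of $\tilde u-\varphi$.

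Let $[t_0,t_1]\times\{\eta_0\}\subset D_i^\circ$ and
\[
 g(t)=\tilde u(t,\eta_0)+\int_{t_0}^tf(r,\eta_0)\diff r .
\]
We claim that $g(t_0)\le g(t_1)$. Suppose the contrary. As $g$ is continuous, there is then an $\alpha>0$ such that all maximizers of $g(t)-\alpha/(t-t_0)$ on $(t_0,t_1]$ lie in $(t_0,t_1)$. Choose a closed ball $B$ around $\eta_0$ with $[t_0,t_1]\times B\subset D_i^\circ$, and put
\[
 \varphi_n(t,\eta)=-\int_{t_0}^tf(r,\eta_0)\diff r+\frac{\alpha}{t-t_0}+n|\eta-\eta_0|^2 .
\]
Let $(t_n,\eta_n)$ maximize $\tilde u-\varphi_n$ on $(t_0,t_1]\times B$. The maximal value is at least the maximum of $g(t)-\alpha/(t-t_0)$, and $\tilde u$ is bounded on this set. Hence $\eta_n\to\eta_0$, and along a subsequence $t_n$ converges to a maximizer $\bar t\in(t_0,t_1)$ of $g(t)-\alpha/(t-t_0)$. For large $n$ in this subsequence, $(t_n,\eta_n)$ is a local maximum, so that
\[
 f(t_n,\eta_n)-f(t_n,\eta_0)\ge\frac{\alpha}{(t_n-t_0)^2}\ge\frac{\alpha}{(t_1-t_0)^2}.
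\]
The left-hand side tends to zero, a contradiction. This proves the claim.

Now let $\xi\in D$ with $t<T$ and $a\in[a_i,a_{i-1})$, and put $\sigma=\tau\wedge(a_{i-1}-a)$. Then $\xi_r\in D_i^\circ$ for $0<r<\sigma$. The claim and the continuity of $u_i$ give
\begin{equation}\label{eq:suboptimal}
 u_i(\xi)\le e^{-\lambda\sigma}u_i(\xi_\sigma)+\int_0^\sigma\lambda e^{-\lambda r}Qu(\xi_r)\diff r .
\end{equation}
The same argument, applied to $-e^{-\lambda t}v$ and $-\lambda e^{-\lambda t}Qv$, gives the reverse inequality for $v$. Let $d=(u-v)^+$. Then $Qu-Qv\le Qd$, and $(u_i-v_i)(\xi_\sigma)\le d(\xi_\sigma)$ by \eqref{eq:interface}. Therefore
\[
 d(\xi)\le e^{-\lambda\sigma}d(\xi_\sigma)+\int_0^\sigma\lambda e^{-\lambda r}Qd(\xi_r)\diff r .
\]
After at most $K$ applications of this inequality we arrive at time $T$, where $d=0$. Thus $d\le\mathcal IQd$, and Lemma~\ref{lem:gronwall} gives $d=0$. Two functions which satisfy \eqref{eq:HJBtransition} satisfy \eqref{eq:interface} in either order, so uniqueness follows.

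Finally, consider the smaller domains. A flow segment in the face $a-a_i=t$ is a limit of interior flow segments, so \eqref{eq:suboptimal} extends to it by continuity of $u_i$ and $(Qu)_i$. The smaller state space is invariant under the flow and the jumps. We may therefore set $d=0$ outside it and conclude as before.
\end{proof}

\begin{remark}
If $u_i\le v_i$ on the entire boundary of each domain, then \eqref{eq:interface} holds trivially. So Theorem~\ref{thm:comparison} contains Theorem~4.2 of \cite{ET}. It requires neither an inequality nor the equation on the faces $s=0$ and $s=t$, where the value function is not known in advance.
\end{remark}

\section{Explicit example}
\label{sec:example}
For exponential claim sizes, a logarithmic substitution makes the problem linear. The same device is known from dynamic pricing with exponential demand, see \cite{GallegoVanRyzin}. Here it expresses the optimal value through the policyholder who reports every claim. Let $A^0$ be the position process of this policyholder, started in $a$ at time $0$.

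\begin{thm}\label{thm:explicit}
Let the contract be ordered and let $Y$ be exponentially distributed with mean $\mu$. Let either $h(x)=-e^{-\gamma x}$ with $0<\gamma<1/\mu$, or $h(x)=x$ and $\gamma=0$. Put $\kappa=1/\mu-\gamma$ and
\[
 \psi(\tau,a)=\E\bigg[\exp\bigg(\kappa\int_0^\tau\big(c-p(A^0_r)\big)\diff r-\kappa\sum_{T_j\le\tau}m(A^0_{T_j-})\bigg)\bigg].
\]
Then
\begin{equation}\label{eq:explicit}
 V(t,a,x)=h\Big(x+\frac1\kappa\log\psi(\tau,a)\Big),\qquad
 b^*(t,a,x)=m(a)+\frac1\kappa\log\frac{\psi(\tau,a)}{\psi(\tau,R(a))}.
\end{equation}
\end{thm}

\begin{proof}
Condition \eqref{eq:growth} holds with $w(x)=e^{\gamma|x|}$ or $w(x)=1+|x|$, respectively. For a given strategy, $X_T-x$ does not depend on $x$. Hence $V(t,a,x)=h(x+U(\tau,a))$ for a continuous function $U$. It is bounded, because $V\in\mathcal M$ and $V(\xi)\le h(x+\bar cT)$. By \eqref{eq:indifference},
\[
 b^*=m(a)+U(\tau,a)-U(\tau,R(a)).
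\]
Equations \eqref{eq:max} and \eqref{eq:indifference} give $QV(\xi)=\E[V(t,a,x-Y\wedge b^*)]$. Since $h'(z-y)=e^{\gamma y}h'(z)$, we find
\[
 (QV-V)(\xi)=-\int_0^{b^*}h'(x+U-y)e^{-y/\mu}\diff y=-h'(x+U)\,\frac{1-e^{-\kappa b^*}}{\kappa}.
\]
We insert this in \eqref{eq:ode} and cancel $h'$. For $\chi=e^{\kappa U}$ and all but finitely many $r$, the result is
\begin{align*}
 \frac{\diff}{\diff r}\chi(\tau-r,a+r)={}&\big(\lambda-\kappa(c-p(a+r))\big)\chi(\tau-r,a+r)\\
 &-\lambda e^{-\kappa m(a+r)}\chi(\tau-r,R(a+r)).
\end{align*}
Multiply by $E_a(r)=\exp\big(\kappa(P(a+r)-P(a))-\lambda r\big)$, integrate, and use $\chi(0,\cdot)=1$. This gives
\begin{equation}\label{eq:renewal}
 \chi(\tau,a)=E_a(\tau)+\lambda\int_0^\tau E_a(r)e^{-\kappa m(a+r)}\chi(\tau-r,R(a+r))\diff r .
\end{equation}
Conditioning on the first claim shows that the bounded function $\psi$ solves the same equation. Its kernel is bounded, so iteration gives $|\chi-\psi|\le C^{n+1}\tau^n/n!$ for all $n$. Hence $\chi=\psi$, which is \eqref{eq:explicit}.
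\end{proof}

For two classes with a constant premium in the bad class, $\psi$ reduces to a finite sum. We write $(f*g)(\tau)=\int_0^\tau f(r)g(\tau-r)\diff r$.

\begin{corollary}\label{cor:sum}
In Theorem~\ref{thm:explicit}, let $K=2$, $\rho\equiv2$, $m_1=m_2=0$, and let $\pi_2$ be constant. Define
\[
 f_a(r)=\exp\Big(\kappa\int_a^{a+r}(\pi_2-p(u))\diff u-\lambda r\Big),\qquad
 \ell_a(\tau)=\kappa\int_0^\tau(\pi_2-p(a+r))f_a(r)\diff r
\]
and
\[
 \phi=1+\ell_0+\sum_{1\le n<T/\mathcal S_2}\lambda^n\,\ell_0^{*n}*(1+\ell_0).
\]
Then $\psi(\tau,a)=e^{\kappa(c-\pi_2)\tau}(f_a+\lambda f_a*\phi)(\tau)$ for $\tau\le T$, and
\[
 b^*(t,a,x)=\frac1\kappa\log\frac{(f_a+\lambda f_a*\phi)(\tau)}{\phi(\tau)} .
\]
For $\tau\le\mathcal S_2$, this simplifies to $b^*=\kappa^{-1}\log(1+\ell_a(\tau))$.
\end{corollary}

\begin{proof}
Let $\phi_a(\tau)=e^{-\kappa(c-\pi_2)\tau}\psi(\tau,a)$. By \eqref{eq:renewal}, $\phi_a=f_a+\lambda f_a*\phi_0$. Integrating the derivative of $f_a$ gives $f_a+\lambda\,1*f_a=1+\ell_a$. We apply the map $g\mapsto g+\lambda\,1*g$ to the equation for $\phi_0$ and cancel $\lambda\,1*\phi_0$. This leaves
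\[
 \phi_0=1+\ell_0+\lambda\,\ell_0*\phi_0 .
\]
The function $\ell_0$ vanishes on $[0,\mathcal S_2]$, so $\ell_0^{*n}$ vanishes on $[0,n\mathcal S_2]$. Iteration therefore terminates and gives $\phi_0=\phi$ on $[0,T]$. On $[0,\mathcal S_2]$ we have $\phi=1$, and hence $\phi_a=1+\ell_a$.
\end{proof}

The numerical example of \cite{ET} has the parameters
\[
 T=5,\quad \mathcal S_2=2,\quad \lambda=\mu=1,\quad \gamma=0.5,\quad c=1.2,\quad \pi_1(s)=1-0.14s,\quad \pi_2=1.1
\]
and no deductibles. We continue $\pi_1$ as a constant for $s\ge5$. For $h(x)=-e^{-x/2}$, Corollary~\ref{cor:sum} applies with $\kappa=1/2$, and the sum defining $\phi$ has two terms. With
\[
 L(\tau)=\int_0^\tau(0.05+0.07r)\,e^{-0.95r+0.035r^2}\diff r,
\]
we have $\ell_0(\tau)=e^{-2}L((\tau-2)^+)$. For instance, the optimal barrier in $C_1$ at $s=0$ equals $2\log(1+L(5-t))$ for $3\le t\le5$. In $C_2$ at $t=s=1.6$, numerical quadrature of the formula in Corollary~\ref{cor:sum} gives $b^*\approx0.13$. The grid approximation in \cite{ET} gives $0.15$.

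\begin{remark}
To have a Lipschitz continuous utility, \cite{ET} use $h_M=h\vee(-M)$ with $M=10^{10}$. This function is not regular, so neither \eqref{eq:explicit} nor parts (i)--(iii) of Theorem~\ref{thm:main} apply to the corresponding value function $V_M$. The two value functions are close, however. Under identical decisions, the total premiums paid from two different positions differ by at most $(1.1-0.3)\cdot5=4$. Hence $V_M(t,a,x-4)\le V_M(t,0,x)$, and the optimal barrier for $h_M$ from Lemma~\ref{lem:barrier}(i) is at most $4$. Under this barrier, $X_T\ge x-Z$ with $Z=\sum_{j\le N_5}Y_j\ind_{\{Y_j\le4\}}$. Since $0\le h_M(x)-h(x)\le e^{-x}/(4M)$, we obtain
\[
 0\le V_M(\xi)-V(\xi)\le\frac{e^{-x}\,\E[e^Z]}{4M}=\frac{\exp\big(5(3+e^{-4})\big)}{4\cdot10^{10}}\,e^{-x}<10^{-4}e^{-x}.
\]
\end{remark}

\end{document}
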